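# Tight Cost–Value Trade-offs for Submodular Cover and Subset Selection with Random Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection trades a monotone submodular objective against a linear cost, and Pareto optimization methods such as POMC and EPOL search for the whole trade-off curve. For arbitrary costs the limits are known: reaching a $1-\gamma$ fraction of a target value takes about $\ln(1/\gamma)$ times the optimal cost, and a fixed budget allows a $(1-1/e)$-approximation. We study the case where the objective is arbitrary but the costs are independent, each with a non-increasing density, such as a uniform or an exponential one. All guarantees compare expectations.

For covering, we give a deterministic algorithm with ratio $\kappa\ln(1/\gamma)+4$, where $\kappa\approx0.4073$. It needs no knowledge of the distributions. In particular, set cover on any $N$-element set system has ratio $\kappa\ln N+O(1)$, whereas the leading constant of the greedy algorithm is exactly $1/2$. For maximization, an algorithm that can sample the cost distributions spends at most $bB$ and obtains a $1-e^{-b/\kappa}-\epsilon$ fraction of the optimum for budget $B$. This holds for every $B$ and every fixed $b\ge1$, and gives $0.914$ at $b=1$. In the value oracle model, $\kappa$ is optimal for covering, and the second guarantee is optimal for $b\ge1.024$ and within $5\cdot10^{-5}$ of optimal for $b=1$.

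## 1. Introduction

Let $f$ be a monotone submodular function on a set $V$ of $n$ items, and let $c(X)=\sum_{v\in X}c(v)$ be a linear cost. The Pareto front of these two criteria can be read in two directions:

$$F(B)=\max\{f(X):c(X)\le B\},\qquad C(Q)=\min\{c(X):f(X)\ge Q\}.\tag{1}$$

The first problem is subset selection with a linear cost constraint, which includes maximum coverage and influence maximization. The second is submodular cover, which includes weighted set cover.

For arbitrary costs, greedy methods settle both problems. For $F(B)$, Greedy$^+$ has ratio $1/2$ (Yaroslavtsev et al., 2020), and guessing one item raises this to $0.6174$ (Feldman et al., 2023). Sviridenko (2004) attained $1-1/e$, and Jiang et al. (2026) did so with $O(n^2)$ evaluations. No efficient algorithm does better (Nemhauser & Wolsey, 1978; Feige, 1998). For $C(Q)$ with integer $f$, the greedy ratio is $1+\ln Q$ (Chvátal, 1979; Wolsey, 1982), and improving the leading constant is NP-hard already for set cover (Dinur & Steurer, 2014). Feldman & Kuhnle (2025) study the trade-offs between these two ends.

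Evolutionary algorithms work on the front directly. POMC (Qian et al., 2017) evolves a population of mutually incomparable solutions. Liu & Qian (2025) proved the ratio $1/2$ for POMC, and $0.6174$ for their algorithm EPOL. They sought to explain good observed performance, and to close the gap to greedy methods. In the worst case, such guarantees cannot pass the barriers above.

The hard instances, however, fix the objective and the costs together. This raises two questions. How well can the front be approximated if the objective stays adversarial and only the costs are random? Is the greedy rule still the best one? We answer both for independent costs with non-increasing densities, measuring ratios of expectations.

- Greedy reaches value $(1-\gamma)Q$ with cost ratio $\frac12\ln(1/\gamma)+3$. The constant $1/2$ is tight even for set cover (Theorem 3.1).
- We propose an algorithm based on Ascending Smoothed Prices (ASP), with cost ratio $\kappa\ln(1/\gamma)+4$, where $\kappa\approx0.4073$ (Theorem 4.1). So greedy is no longer optimal.
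- Given sampling access to the cost distributions, ASP with budget $bB$ obtains a $1-e^{-b/\kappa}-\epsilon$ fraction of $\mathbb EF(B)$, for each fixed $b\ge1$ (Theorem 5.1). Items need not be small in value or in cost.
- Value oracle lower bounds show that $\kappa$ is optimal for covering, and for maximization when $b\ge1.024$. At $b=1$ the best ratio lies between $0.91417$ and $0.91422$ (Theorem 6.1).

*Table 1.* Guarantees for Eq. (1). Here $L=\ln(1/\gamma)$, and "random" means Definition 2.1.

| Problem | Algorithm | Costs | Guarantee |
|---|---|---|---|
| Cover | Greedy (Wolsey, 1982) | arbitrary | $L+1$ |
| | Greedy (this paper) | random | $0.5L+3$ |
| | ASP-Cover (this paper) | random | $\mathbf{0.4073}L+4$ |
| Budget | POMC (Liu & Qian, 2025) | arbitrary | $0.5$ |
| | EPOL (Liu & Qian, 2025) | arbitrary | $0.6174$ |
| | Jiang et al. (2026) | arbitrary | $1-1/e$ |
| | ASP-Budget (this paper) | random, samplable | $\mathbf{0.914}$ |

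The closest earlier results pass $1-1/e$ under other assumptions. Rubinstein & Zhao (2022) randomize the budget. Filmus et al. (2025) obtain $1-(1-\eta)^{1/\eta}$ when an $\eta$ fraction of all items may be selected, and our lower bound is built around the same curve. For independent costs, Balkanski & Hartline (2016) give posted-price mechanisms whose submodular guarantees lose a factor $1-1/e$. Beier & Vöcking (2006) study exact optimization with random coefficients.

## 2. Preliminaries

We assume $f(\emptyset)=0$, identify $v$ with $\{v\}$, and write $f(v\mid X)=f(X\cup v)-f(X)$ and $t^+=\max\{t,0\}$. Monotonicity and submodularity give, for all $X,Y\subseteq V$,

$$f(Y)-f(X)\le\sum_{v\in Y\setminus X}f(v\mid X).\tag{2}$$

As in Liu & Qian (2025), running time is the number of evaluations of $f$.

**Definition 2.1** (Random Costs). The objective $f$, and the target $Q\in(0,f(V)]$ or the budget $B>0$, are fixed first. The costs $c(v)$ are then drawn independently and shown to the algorithm. Each has a non-increasing density on $(0,\infty)$, which may depend on $v$ and $f$.

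A non-increasing density is a mixture of uniform densities on intervals $[0,w]$. We may therefore write $c(v)=w_v\xi_v$, where $\xi_v$ is uniform on $[0,1]$ and all these variables are independent. We call $w_v$ the *scale* of $v$. No algorithm below sees the scales.

Let $X^*$ be the optimal solution of the problem under discussion, with ties broken by a fixed order on sets. The next property is standard (Myerson, 1981; Beier & Vöcking, 2006).

**Lemma 2.2.** *Fix $v$, its scale $w$, and all other costs. For either problem there is $x\in[0,w]$ such that, almost surely, $v\in X^*$ exactly when $c(v)<x$. Hence $\mathbb E[c(v)\mathbf 1_{v\in X^*}]=x^2/(2w)$.*

*Proof.* Suppose that $v\in X^*$, and lower $c(v)$. For covering, $X^*$ remains optimal. For a budget, $X^*$ remains feasible and every newly feasible set contains $v$. In both cases the new optimum contains $v$. $\square$

The following facts are proved in Appendix A.

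**Lemma 2.3.**

*(a) Fix all scales and let $Z=C(Q)$. Then $Z\le(n+1)\mathbb EZ$ and $\mathbb EZ^2\le2(\mathbb EZ)^2$.*

*(b) $\mathbb EF(tB)\ge t\,\mathbb EF(B)$ for $t\in(0,1]$.*

*(c) If some costs are fixed and all other items satisfy $f(v)\le\Delta$, then $\operatorname{Var}F(B)\le\Delta\,\mathbb EF(B)$.*

Our constants are defined by

$$e^U=1+2U\quad(U\approx1.2564),\qquad \sigma=1-e^{-U}\approx0.7153,\qquad\kappa=\sigma^2/U\approx0.40726.$$

### 2.1. Previous Algorithms

**Greedy.** For covering, we always replace $f$ by $\min\{f,Q\}$. Let $r(X)=Q-f(X)$, fix $\gamma\in(0,1)$, and put $L=\ln(1/\gamma)$. Greedy repeatedly adds an item minimizing $c(v)/f(v\mid X)$, with fixed tie-breaking, until $r(X)\le\gamma Q$. For integer $f$ and $Q$, taking $\gamma=1/(Q+1)$ gives an exact cover.

By Eq. (2), each step costs at most $C(Q)f(v\mid X)/r(X)$. So the last step costs at most $C(Q)$, and every other step costs at most $C(Q)\ln\frac{r(X)}{r(X\cup v)}$. Started from a set $X$, greedy therefore spends at most

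$$C(Q)\Big(1+\ln^+\frac{r(X)}{\gamma Q}\Big).\tag{3}$$

**POMC and EPOL.** POMC mutates members of its population and keeps the non-dominated ones. EPOL runs POMC on the residual problem $f(\cdot\mid v)$ for each item $v$. POMC discards a member only for one that weakly dominates it. Thus any feasible solution computed below keeps its guarantee when placed in the initial population.

## 3. Improved $\frac12\ln(1/\gamma)$-Approximation of Greedy

**Theorem 3.1.** *Under Definition 2.1, greedy returns a set $X$ with $f(X)\ge(1-\gamma)Q$ and*

$$\mathbb E\,c(X)\le(L/2+3)\,\mathbb EC(Q).$$

*For every $\rho\in(0,1/2)$ there are set cover instances with $N\to\infty$ elements and independent costs uniform on $[0,1]$ on which the ratio of greedy is at least $(\rho-o(1))\ln N$.*

The worst-case analysis allows every rejected optimal item to be only just too expensive. With random costs this is impossible, because the gain of a rejected item does not depend on its own cost. We prove the upper bound here and the tightness in Appendix B.

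**Proof of the upper bound.** Condition on the scales, and let $Z=C(Q)$ and $\mu=\mathbb EZ$. Call $c(v)/f(v\mid X)$ the *rate* of a step. Rates do not decrease, by submodularity. Continue greedy until $r=0$, and let $X_\tau$ contain the items added at rate at most $\tau$.

Fix $v$ and the other costs. Let $m$ be the gain of $v$ on the corresponding set in the run without $v$. If $v\notin X_\tau$, the two runs agree up to rate $\tau$, so $f(v\mid X_\tau)=m$ and $c(v)>\tau m$. By Lemma 2.2,

$$\mathbb E\big[f(v\mid X_\tau)\mathbf 1_{v\in X^*\setminus X_\tau}\big]\le\frac{m(x-\tau m)^+}{w}\le\frac{x^2}{4\tau w}=\frac{\mathbb E[c(v)\mathbf 1_{v\in X^*}]}{2\tau}.$$

Eq. (2) now gives $\mathbb E\,r(X_\tau)\le\mu/(2\tau)$. It also gives $r(X_\tau)\le Z/\tau$ for every cost vector.

A step costs its rate times its gain. Hence the steps of the stopped algorithm, other than its last, cost at most $\int_0^\infty(r(X_\tau)-\gamma Q)^+d\tau$. We split this integral into three ranges.

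- The range $\tau\le\mu/Q$ contributes at most $\mu$.
- The range $\mu/Q\le\tau\le\mu/(\gamma Q)$ contributes at most $\mu L/2$ in expectation.
- The rest contributes at most $Z\ln^+(Z/\mu)\le Z^2/(e\mu)$, whose mean is below $\mu$ by Lemma 2.3(a).

The last step adds at most $Z$. Averaging over the scales completes the proof. $\square$

## 4. Proposed ASP with $0.4073\ln(1/\gamma)$-Approximation

Greedy compares the cost of an item with its current gain. ASP compares the cost with a price $y_v$ that accumulates the item's past gains. Time $u$ runs from $0$ to $U$. Define

$$\beta(u)=1-e^{-u},\qquad g(u)=1+2u-e^u,\qquad h(u)=1-\frac{g(u)}{e^u-1}.$$

All three are positive on $(0,U)$ and equal $u+O(u^2)$ near $0$. A *multiplier* is a function $\Lambda(u,X)\ge0$ that is continuous in $u\in[0,U]$.

**Algorithm 1** ASP$(f,c,\Lambda)$

1. Set $X=\emptyset$, and $y_v=0$ for all $v$.
2. As $u$ increases in $[0,U)$, raise the price of each $v\notin X$ according to
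$$g\,\dot y_v=\big(\beta e^{-u}\Lambda(u,X)f(v\mid X)-h\,y_v\big)^+.\tag{4}$$
3. Whenever $y_v$ reaches $c(v)$, add $v$ to $X$.
4. Return $X$.

Write $X_u$ for the set at time $u$, and $X_U$ for the output. Since $\beta/g$ and $h/g$ are bounded on $[0,U']$ for every $U'<U$, Eq. (4) has a unique locally Lipschitz solution. Prices stay bounded because $\beta/h$ is bounded. Gains change only when an item is added, so a run takes $O(n^2)$ evaluations.

For covering we use an exponentially growing multiplier, an idea from the distorted greedy method (Feldman, 2021).

**Algorithm 2** ASP-Cover$(f,c,Q,\gamma)$

1. Run greedy from $\emptyset$, and let $\hat C$ be the cost of its solution.
2. For each $a=2^i$, $i\in\mathbb Z$, with $\frac{\hat C}{(n+1)(1+L)}\le a\le4\hat C$, run ASP with $\Lambda=(a/Q)e^{Lu/U}$ and complete its output by greedy.
3. Return the cheapest solution found.

**Theorem 4.1.** *Under Definition 2.1, ASP-Cover uses $O(n^2\log(n+L+1))$ evaluations and returns a set $X$ with $f(X)\ge(1-\gamma)Q$ and*

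$$\mathbb E\,c(X)\le(\kappa L+4)\,\mathbb EC(Q).$$

*For integer $f$ and $Q$, it finds an exact cover with ratio $\kappa\ln(Q+1)+4$.*

The proof relies on Lemma 4.2, which accounts separately for the money that ASP spends and for the optimal items that it misses. Let $G$ be the sum of $\Lambda(u,X)f(v\mid X)$ over the added items, each evaluated just before its addition.

**Lemma 4.2.** *For either problem, and any multiplier fixed before the costs are drawn,*

$$\mathbb E\,c(X_U)\le\frac\kappa2\,\mathbb EG,\qquad \mathbb E\int_0^U\Lambda(u,X_u)\big(f(X^*)-f(X_u)\big)du\le2U\,\mathbb E\,c(X^*).$$

Lemma 4.2 reduces to two inequalities for a single price curve.

**Lemma 4.3.** *Let $y$ be bounded, non-decreasing and locally Lipschitz on $[0,U)$, with $y(0)=0$ and limit $y(U)$. Put $z=y/\beta$ and*

$$M_y=e^u(z+g\dot z)=\frac{e^u}{\beta}(g\dot y+hy).\tag{5}$$

*Then, for every $x\ge0$,*

$$\int_0^UM_y\,\dot y\,du\ge\frac{y(U)^2}{\kappa},\qquad\int_0^UM_y\,(x-y)^+du\le Ux^2.$$

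*Proof.* The function $z$ is bounded. We have $e^u\dot y=z+(e^u-1)\dot z$ and $g+e^u-1=2u$. Therefore

$$M_y\dot y=\frac{d}{du}(uz^2)+g(e^u-1)\dot z^2.$$

The last term is non-negative, so the first integral is at least $Uz(U)^2=y(U)^2/\kappa$.

For the second inequality, assume $x>0$ and let $\tau=\sup\{u<U:y(u)<x\}$. Define

$$\Psi=e^ug\,\Big(xz-\frac{\beta z^2}{2}\Big),\qquad K=e^u-\frac d{du}(e^ug)=2e^u(e^u-1-u)\ge0.$$

Differentiating $\Psi$ and using $\dot g=2-e^u$ gives

$$M_y(x-y)=\dot\Psi+K\,\Big(xz-\frac{z^2}{2}\Big)\le\dot\Psi+\frac{Kx^2}{2}.$$

We have $\Psi(0+)=0$, and maximizing over $z$ gives $\Psi\le e^ugx^2/(2\beta)$. Also $\int_0^\tau K=e^\tau-1-e^\tau g(\tau)$. Hence

$$\int_0^\tau M_y(x-y)\,du\le\frac{x^2}2\Big(e^\tau-1+\frac{g(\tau)}{\beta(\tau)}\Big)=x^2\Big(\frac\tau{1-e^{-\tau}}-\frac12\Big).$$

The last bracket increases with $\tau$. It equals $U$ at $\tau=U$, because $e^U=1+2U$. $\square$

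**Proof of Lemma 4.2.** Fix $v$, its scale $w$, and the other costs. Run ASP with $c(v)=\infty$. In this run, let $M(u)=\Lambda(u,X_u)f(v\mid X_u)$ and $y=\min\{y_v,w\}$. Neither function depends on the actual $c(v)$.

The actual run agrees with this one until $y$ reaches $c(v)$. Almost surely no other item is added at that instant. Since $c(v)$ is uniform on $[0,w]$, the expected contributions of $v$ to $c(X_U)$ and to $G$ are, respectively,

$$\frac{y(U)^2}{2w}\qquad\text{and}\qquad\frac1w\int_0^UM\dot y\,du.$$

With $x$ from Lemma 2.2, we also have

$$\mathbb E\big[\Lambda(u,X_u)f(v\mid X_u)\mathbf 1_{v\in X^*\setminus X_u}\big]=\frac{M(u)(x-y(u))^+}{w}.$$

While $y<w$, Eqs. (4) and (5) give $M\le M_y$, with equality where $\dot y>0$. Once $y=w$, both $\dot y$ and $(x-y)^+$ vanish. So both inequalities of Lemma 4.3 hold with $M$ in place of $M_y$.

Divide them by $w$, average over the conditioning, and sum over $v$. The first gives the first claim. The second, with Eq. (2), gives the second claim. $\square$

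**Proof of Theorem 4.1.** The value guarantee and the evaluation count are immediate. Condition on the scales, and let $Z=C(Q)$ and $\mu=\mathbb EZ$. Let $a$ be the power of two in $[2\mu,4\mu)$. We first analyze the run with this fixed $a$.

Put $R=r(X_U)/(\gamma Q)$. Integration by parts gives

$$G=a-aR+\frac LU\int_0^U\Lambda(u)\,r(X_u)\,du.$$

Since $f(X^*)=Q$, Lemma 4.2 yields

$$\mathbb E\,c(X_U)\le\kappa L\mu+\frac{\kappa a}2(1-\mathbb ER).$$

By Eq. (3) and $\ln^+R\le\sqrt R$, the completion costs at most

$$Z+Z\sqrt R\le Z+\frac{\kappa aR}{2}+\frac{Z^2}{2\kappa a}.$$

When we add the two bounds, the terms in $R$ cancel. By Lemma 2.3(a), the expected total is at most

$$\kappa L\mu+\mu+\frac{\kappa a}2+\frac{\mu^2}{\kappa a}\le(\kappa L+3)\mu.$$

The last inequality follows by convexity in $a$, checking $a=2\mu$ and $a=4\mu$.

It remains to see whether this $a$ is tried. Eq. (3) and Lemma 2.3(a) give $\hat C\le(1+L)(n+1)\mu$, so $a$ is never below the range in line 2. If it is above the range, then $\hat C<\mu$. The output therefore costs at most $\mu$ more than the analyzed run. Averaging over the scales proves the theorem. $\square$

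**Remark 4.4** (Discrete time). Eq. (4) need not be solved exactly. Use $U-\epsilon$ in place of $U$ as the horizon and in $\Lambda$. Keep prices piecewise linear, resetting their slopes by Eq. (4) after each addition and every $\Theta(\epsilon^2/(1+L))$ time units. The coefficients $e^ug/\beta$ and $e^uh/\beta$ in Eq. (5) are Lipschitz and $\Omega(\epsilon)$ on this interval. So the relations between $M$ and $M_y$ hold up to factors $1\pm O(\epsilon)$. Taking $\epsilon=\Theta(1/(1+L))$ gives ratio $\kappa L+O(1)$ with $\mathrm{poly}(n,L)$ arithmetic operations.

## 5. ASP under a Budget with $0.914$-Approximation

**Theorem 5.1.** *Fix $b\ge1$ and $\epsilon>0$. Under Definition 2.1, with sampling access to the cost distributions, there is an algorithm ASP-Budget that uses $O_{b,\epsilon}(n^2\log n)$ evaluations and returns a set $X$ with $c(X)\le bB$ always, and*

$$\mathbb Ef(X)\ge\big(1-e^{-b/\kappa}-\epsilon\big)\,\mathbb EF(B).$$

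Lemma 4.2 controls only the expected cost, whereas the budget must hold for every draw. We first steer the multiplier so that one run succeeds with constant probability. We then amplify this by restarting on partly resampled costs. Finally, we handle valuable items through residual problems, as in Feldman et al. (2023) and EPOL. Write $\alpha=1-e^{-b/\kappa}$ and assume $\epsilon\le1/10$.

**Lemma 5.2.** *There is $\delta=\delta(b,\epsilon)\in(0,1)$ with the following property. Suppose that we are given $0<\Gamma\le(1-\epsilon)\mathbb EF(B)$, and that $f(v)\le\delta\Gamma$ for all $v$. Then $O_{b,\epsilon}(n^2)$ evaluations suffice to find a set $X$ with $c(X)\le(1+2\epsilon)bB$ such that $f(X)\ge(\alpha-4\epsilon)\Gamma$ with probability at least $1-3\epsilon$.*

The amplification uses a case of reverse hypercontractivity (Mossel et al., 2013). Appendix C includes a proof.

**Lemma 5.3.** *Let $c$ have independent coordinates, and obtain $c'$ by resampling each coordinate independently with probability $\epsilon$. For every measurable $\mathcal G$,*

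$$\mathbb E\ln\Pr(c'\in\mathcal G\mid c)\ge\epsilon^{-1}\ln\Pr(c\in\mathcal G).$$

**Proof of Lemma 5.2.** *One run.* Put $\eta=\kappa U/b$ and $\lambda=8bB/(\kappa\epsilon^2\Gamma^2)$. Run ASP with

$$\Lambda=\lambda D^+,\qquad D=\Gamma(1-e^{-u/\eta})-f(X).$$

Prices rise only while the value is behind this schedule. In particular, $f(X_U)\le2\Gamma$.

Consider the potential $\lambda(D^+)^2/2$, which starts at $0$. Between additions, its derivative is at most $\Lambda\cdot(\Gamma-f(X_u))/\eta$. An addition with gain $\Delta$ lowers it by at least $\Lambda\Delta-\lambda\Delta^2/2$. Since $\sum\Delta^2\le2\delta\Gamma^2$,

$$G+\frac\lambda2\big(D(U)^+\big)^2\le\frac1\eta\int_0^U\Lambda\cdot\big(\Gamma-f(X_u)\big)du+\lambda\delta\Gamma^2.$$

Lemma 2.3(c) and Chebyshev's inequality give $\Pr(F(B)<\Gamma)\le\delta/\epsilon^2$. As $\Lambda\le\lambda\Gamma$, Lemma 4.2 bounds the mean of the integral by $2UB+U\lambda\Gamma^2\delta/\epsilon^2$. Multiply by $\kappa/2$ and use the first part of Lemma 4.2. For small enough $\delta$,

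$$\mathbb E\Big[c(X_U)+2bB\Big(\frac{D(U)^+}{\epsilon\Gamma}\Big)^2\Big]\le bB+\frac{4bB}{\epsilon^2}\Big(\frac{b\delta}{\kappa\epsilon^2}+\delta\Big)\le(1+\epsilon)bB.$$

By Markov's inequality, the quantity in square brackets is at most $(1+2\epsilon)bB$ on a set $\mathcal G$ of cost vectors of probability at least $\epsilon/2$. On $\mathcal G$ we have $c(X_U)\le(1+2\epsilon)bB$ and $f(X_U)\ge(\alpha-\epsilon)\Gamma$.

*Restarts.* Let $\pi_0=(\epsilon/2)^{1/\epsilon^2}$, and repeat the following $m=\lceil1/(\epsilon\pi_0)\rceil$ times. Put each item in a set $J$ independently with probability $\epsilon$. Resample the costs in $J$ to get $c'$, run ASP on $c'$, and record $X_U\setminus J$. Return the best recorded set of true cost at most $(1+2\epsilon)bB$, or $\emptyset$ if there is none.

By Lemma 5.3 and Markov's inequality, $\Pr(c'\in\mathcal G\mid c)\ge\pi_0$ with probability at least $1-\epsilon$. So some restart has $c'\in\mathcal G$ with probability at least $1-2\epsilon$. Its recorded set meets the cost bound, because $c'=c$ outside $J$.

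In each restart, $J$ is independent of $c'$. By submodularity, deleting $J$ loses at most the sum of the gains with which the items of $X_U\cap J$ were added. Given $c'$, this sum has mean at most $2\epsilon\Gamma$ and variance at most $2\delta\Gamma^2$. It exceeds $3\epsilon\Gamma$ with probability at most $2\delta/\epsilon^2$, which is at most $\epsilon/m$ for small $\delta$. A union bound completes the proof. $\square$

**Proof of Theorem 5.1.** It suffices to obtain cost at most $(1+3\epsilon)bB$ and expected value $(\alpha-O(\epsilon))\mathbb EF(B)$. We can then replace $B$ by $B/(1+3\epsilon)$, apply Lemma 2.3(b), and rescale $\epsilon$.

*Scan.* Start with $A=\emptyset$. Repeatedly choose an uninspected item with the largest $f(v\mid A)$, and inspect its cost. Call it *affordable* if $c(v)\le B$. Add it to $A$ if $c(v)\le\epsilon B/(2(|A|+1)^2)$. Thus $c(A)\le\epsilon B$ throughout.

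Set $\ell_0=0$, and for $j=1,\dots,\lceil1/\epsilon\rceil$ set

$$N_j=\big\lceil2^{\ell_{j-1}}/(\epsilon^2\delta)\big\rceil,\qquad\ell_j=3N_j^3/\epsilon^3.$$

Stage $j$ ends when $|A|=N_j$ or no item is left. At that moment let $A_j=A$ and $a_j=f(A_j)$. Let $V_j$ be the set of uninspected items, and $W_j$ the set of all affordable items inspected so far, with $W_0=\emptyset$. The order of inspection gives

$$f(v\mid A_j)\le a_j/N_j\quad\text{for all }v\in V_j.\tag{6}$$

*Candidates.* Consider each $j$ with $|W_{j-1}|\le\ell_{j-1}$, and each $Y\subseteq W_{j-1}$ with $c(Y)\le B$. Record $A_j\cup Y$. If $a_j>0$, also run the procedure of Lemma 5.2 on the residual problem

$$\big(V_j,\ f(\cdot\mid A_j\cup Y),\ B-c(Y)\big)$$

for every $\Gamma=\epsilon a_j(1+\epsilon)^i\le na_j$ with $i\ge0$, and record each output together with $A_j\cup Y$. Return the best recorded set. Since $b\ge1$, all these sets cost at most $(1+3\epsilon)bB$. There are $O_{b,\epsilon}(\log n)$ calls.

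*One stage.* Condition on the scan through stage $j$, and suppose that $|W_{j-1}|\le\ell_{j-1}$. The costs in $V_j$ retain their original independent laws. Let $F_Y$ be the residual optimum, $Z_Y=f(A_j\cup Y)+F_Y$, and $\nu=\max_Y\mathbb EZ_Y\ge a_j$. Eq. (6) and Lemma 2.3(c) give $\operatorname{Var}Z_Y\le\nu^2/N_j$. Hence

$$\mathbb E\max_YZ_Y\le\nu+\Big(\sum_Y\operatorname{Var}Z_Y\Big)^{1/2}\le(1+\epsilon)\nu.$$

Take the $Y$ attaining $\nu$. If $(1-\epsilon)\mathbb EF_Y\le\epsilon a_j$, then $f(A_j\cup Y)\ge(1-2\epsilon)\nu$. Otherwise, some tried $\Gamma\le(1-\epsilon)\mathbb EF_Y$ is within a factor $1+\epsilon$ of this bound, and Lemma 5.2 applies by Eq. (6). In both cases the expected output value is at least $(\alpha-O(\epsilon))\,\mathbb E\max_YZ_Y$.

*Choice of stage.* Taking $Y=X^*\cap W_{j-1}$ shows that $\max_YZ_Y\ge f\big(X^*\setminus(W_j\setminus W_{j-1})\big)$. The sets $W_j\setminus W_{j-1}$ are disjoint. By submodularity, the losses from deleting them one at a time from $X^*$ sum to at most $f(X^*)$. So for some fixed $j$, the expected loss is at most $\epsilon\,\mathbb EF(B)$.

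It remains to bound the loss from the event $\mathcal E=\{|W_{j-1}|>\ell_{j-1}\}$, which is empty if $j=1$. If no item is affordable, then $F(B)=0$. Otherwise, condition on the scan through its first affordable item $v_1$.

The distribution functions of the costs are concave. So during the first $j-1$ stages, each later affordable item joins $A$ with conditional probability at least $\epsilon/(2N_{j-1}^2)$. Thus $\mathbb E|W_{j-1}|\le1+2N_{j-1}^3/\epsilon$, and $\Pr(\mathcal E)\le\epsilon^2$.

Every uninspected item has $f(v)\le f(v_1)\le F(B)$. Lemma 2.3(c) therefore gives $\mathbb E[F(B)^2]\le2(\mathbb EF(B))^2$. By Cauchy–Schwarz, $\mathbb E[F(B)\mathbf 1_{\mathcal E}]\le\sqrt2\,\epsilon\,\mathbb EF(B)$. This bound survives averaging over the conditioning, and the theorem follows. $\square$

## 6. Matching Lower Bounds

**Theorem 6.1.** *Let the costs be independent and uniform on $[0,1]$, and fix $\epsilon>0$. Consider a randomized algorithm that sees the costs, makes at most $2^{\sqrt n}$ evaluations, and returns a set $X$. The following hold for all large $n$.*

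*(a) Fix $\gamma\le0.08$. If always $f(X)\ge(1-\gamma)Q$, then on some instance $\mathbb E\,c(X)\ge(\kappa-\epsilon)\ln(1/\gamma)\,\mathbb EC(Q)$.*

*(b) If $X$ is always an exact cover for integer $f$, then $\mathbb E\,c(X)\ge(\kappa-\epsilon)\ln Q\;\mathbb EC(Q)$ on some instance with $Q=f(V)=n^{\Theta(1)}$.*

*(c) Fix $b\ge1.024$. If always $c(X)\le bB$, then on some instance $\mathbb Ef(X)\le(1-e^{-b/\kappa}+\epsilon)\,\mathbb EF(B)$. For $b=1$, this holds with the ratio $\sqrt2-1/2+\epsilon$.*

The proof hides a good solution in a function that looks symmetric, following the symmetry gap method (Vondrák, 2013; Filmus et al., 2025). We give a direct construction, which allows any hidden fraction $\eta\le1/2$.

*Proof.* Let $\zeta=(1-\eta)/\eta\ge1$ and $s=\eta p+(1-\eta)q$. Define

$$\Phi(p,q)=\begin{cases}1-\big((1-s)^+\big)^{1/\eta},&p\le q,\\[2pt]1-(1-p)^+\big((1-q)^+\big)^{\zeta},&p\ge q.\end{cases}$$

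This function is continuous. Its right partial derivatives are

$$(\Phi_p,\Phi_q)=\begin{cases}\big((1-s)^+\big)^\zeta\cdot(1,\zeta),&p\le q,\\ \big((1-q)^\zeta,\ \zeta(1-p)(1-q)^{\zeta-1}\big),&q\le p<1,\\ (0,0),&p\ge\max\{q,1\}.\end{cases}$$

The formulas agree on the diagonal. Both derivatives are non-negative and non-increasing in each argument.

Fix a small $\delta>0$ and let $k=(1-2\delta)n$. Put each item in a set $H$ independently with probability $\eta$, and define

$$f_H(X)=\Phi\Big(\frac{|X\cap H|}{\eta k}-(1-\eta)\delta,\ \frac{|X\setminus H|}{(1-\eta)k}+\eta\delta\Big),\qquad f_0(X)=1-\big((1-|X|/k)^+\big)^{1/\eta}.$$

Both functions are monotone and submodular, with value $0$ on $\emptyset$ and $1$ on $V$.

We have $f_H(X)=f_0(X)$ unless $|X\cap H|-\eta|X|>\delta\eta(1-\eta)k$. For fixed $X$, Hoeffding's inequality bounds the probability of this by $\exp(-\delta^2\eta^2n/8)$. We will always take $\eta=\Omega(1/\log n)$. Fix the costs and the random choices of the algorithm, and take a union bound over its queries and output on $f_0$. With probability $1-o(1)$, it returns the same set $X$ on $f_H$, and $f_H(X)=f_0(X)$.

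Two more facts hold with probability $1-o(1)$:

- For all $t\in[0,1]$, every set of at least $tn$ items costs at least $(t^2/2-o(1))n$. This follows from uniform convergence of the empirical distribution of the costs.
- $|H|\ge(1-\delta)\eta n$, which implies $f_H(H)=1$. This fails with probability at most $\exp(-2\delta^2\eta^2n)$, so the expected optimal cost of reaching value $1$ is at most $(1+o(1))\eta n/2$.

It suffices to prove each bound on average over $H$.

**(a)** Take $Q=1$ and $\eta=U/\ln(1/\gamma)\le1/2$. Then $f_0(X)\ge1-\gamma$ forces $|X|\ge\sigma k$. The ratio is at least

$$(1-o(1))(1-2\delta)^2\sigma^2/\eta=(1-o(1))(1-2\delta)^2\kappa\ln(1/\gamma).$$

**(b)** For a large integer constant $d$, take $\gamma=n^{-d}$, $\eta=U/\ln(1/\gamma)$ and $Q=n^{d+2}$. Replace each of $f=f_H$ and $f=f_0$ by

$$\hat f(X)=\min\big\{Q,\ \lfloor Qf(X)\rfloor+|X|(2n-|X|)\big\}.$$

The added term is increasing and has second differences $-2$. Rounding changes second differences by less than $2$. So $\hat f$ is integer-valued, monotone and submodular. Also, $f(X)=1$ implies $\hat f(X)=Q$, which in turn implies $f(X)\ge1-\gamma$. The bound in (a) thus applies, with $\ln(1/\gamma)=\frac d{d+2}\ln Q$.

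**(c)** Take $B=(1+\delta)\eta n/2$. With probability $1-o(1)$, the set $H$ is feasible and $F(B)=1$, while every set of cost at most $bB$ has at most $(\sqrt{(1+\delta)b\eta}+o(1))n$ items. As $n\to\infty$ and then $\delta\to0$, the resulting bound on the ratio tends to

$$1-\big(1-\sqrt{b\eta}\big)^{1/\eta}.$$

For $b\ge1.024>2\sigma^2$, choose $\eta=\sigma^2/b$, which gives $1-e^{-b/\kappa}$. For $b=1$, choose $\eta=1/2$, which gives $\sqrt2-1/2$. $\square$

## 7. Conclusion

For independent costs with non-increasing densities, the expected cost of closing all but a $\gamma$ fraction of the gap to a target is $\kappa\ln(1/\gamma)+O(1)$ times the optimum. The constant $\kappa\approx0.4073$ is optimal in the value oracle model, while greedy has constant $1/2$. The same constant governs budgeted subset selection, where sampling access to the costs gives the ratio $0.914$ for every budget.

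The results have limits. We prove no new ratio for unmodified POMC or EPOL, and report no experiments. Costs bounded away from zero, such as those in the experiments of Liu & Qian (2025), lie outside Definition 2.1. The constant hidden in Theorem 5.1 grows like a tower of exponentials in $1/\epsilon$. The lower bounds do not establish NP-hardness for explicitly given set systems.

## A. Omitted Proof of Lemma 2.3

**(a)** Let $Z_w$ be the optimum when each cost equals its scale. Then $Z_w\min_v\xi_v\le Z\le Z_w$. The first claim follows from $\mathbb E\min_v\xi_v=1/(n+1)$.

As a minimum of linear functions, $Z$ is concave in $c$. So the set of pairs $(c,t)$ with $c\in\prod_v[0,w_v]$ and $t\le Z(c)$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), and hence $S(t)=\Pr(Z\ge t)$ is log-concave. Since $S(0)=1$, we get $S(s+t)\le S(s)S(t)$ for $s,t\ge0$. Integrating over $s$ and $t$ gives $\mathbb EZ^2/2\le(\mathbb EZ)^2$.

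**(b)** Mark each item independently with probability $t$. Replace $\xi_v$ by $t\xi_v$ if $v$ is marked, and by a fresh uniform number in $[t,1]$ otherwise. The new costs have the original law. The marked part of the old optimum now costs at most $tB$. By submodularity, its expected value is at least $t\,\mathbb EF(B)$.

**(c)** Write $F=F(B)$, and let $F_v$ be the optimum without $v$, which does not depend on $c(v)$. For each item with a random cost,

$$0\le F-F_v\le f(X^*)-f(X^*\setminus v)\le\Delta.$$

These differences sum to at most $F$, by submodularity. The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_v\mathbb E(F-F_v)^2\le\Delta\,\mathbb EF$. $\square$

## B. Omitted Proof of Tightness in Theorem 3.1

Let $k\to\infty$, $m=k^2$, $d=\rho k$, and $\omega_j=\lceil ke^{j/d}\rceil$. Form a grid with $k$ rows and $m$ columns, and place $\omega_j$ elements in each cell of column $j$. The available sets are the rows and the columns. Then $\ln N=k/\rho+O(\ln k)$. Every cover contains all rows or all columns, and the expected optimum is at most $k/2$.

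Write $c_j$ for the cost of column $j$. For each integer $i$, define

$$\Sigma_i=\sum_{j=1}^me^{(j-i)/d}\,\mathbf 1\big[e^{(j-i)/d}\le c_j\big].$$

Only terms with $j\le i$ contribute, and

$$\mathbb E\Sigma_i\le\sum_{l\ge0}e^{-l/d}(1-e^{-l/d})=\frac1{2\sinh(1/d)}\le\frac d2.$$

The squared ranges of these terms sum to at most $d$. For $i\le0$ or $i\ge m+d$, we always have $\Sigma_i\le d/2$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $\Sigma_i$ are at most $d/2+d^{2/3}$. Fix $\rho'\in(\rho,1/2)$. With probability $1-o(1)$, also fewer than $k/2$ rows cost at most $\rho'$. Assume both events.

Suppose that greedy holds at most $k/2$ rows and selects another at rate $\tau$. Put $t=\tau k/2$. Every unselected column $j$ has gain at least $\omega_jk/2$, so $c_j\ge t\omega_j$. Choose $i$ with $e^{-i/d}\le tk<e^{(1-i)/d}$. Then $e^{(j-i)/d}\le t\omega_j\le(1+o(1))e^{(j-i)/d}$. The selected row therefore costs

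$$\tau\sum_{j\text{ unselected}}\omega_j\le(1+o(1))\frac2k\,\Sigma_i\le\rho+o(1)\le\rho'.$$

By induction, greedy never holds $k/2$ rows, so it takes every column. Its expected cost is at least $(1-o(1))k^2/2$. The ratio is at least $(1-o(1))k=(\rho-o(1))\ln N$. $\square$

## C. Omitted Proof of Lemma 5.3

Let $\mathcal N\phi(c)=\mathbb E[\phi(c')\mid c]$. We show that

$$\mathbb E\ln\mathcal N\phi\ge\epsilon^{-1}\ln\mathbb E\phi^\epsilon$$

for every positive $\phi$ that is bounded away from $0$ and $\infty$. The lemma follows by taking $\phi=\mathbf 1_{\mathcal G}+t$ and letting $t\downarrow0$.

For one coordinate, normalize $\mathbb E\phi=1$. For $t>0$, put $d=(1-\epsilon)t+\epsilon$ and

$$\psi(t)=\ln d-\frac{t^\epsilon-1}{\epsilon}+\epsilon(t-1),\qquad\text{so that}\qquad\psi'(t)=\frac{1-\epsilon}d+\epsilon-t^{\epsilon-1}.$$

For $t\ge1$, the weighted AM–GM inequality gives $t^{\epsilon-1}\le(1-\epsilon)/t+\epsilon$, and $d\le t$, so $\psi'\ge0$. For $t\le1$, it gives $t^{1-\epsilon}\le d\le1$, so $\psi'\le0$. Hence $\psi\ge\psi(1)=0$. Taking the mean of $\psi(\phi)$ gives

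$$\mathbb E\ln\mathcal N\phi\ge(\mathbb E\phi^\epsilon-1)/\epsilon\ge\epsilon^{-1}\ln\mathbb E\phi^\epsilon.$$

For several coordinates, let the subscript $1$ refer to the first coordinate and the subscript $2$ to the rest, and put $\chi=\mathcal N_2\phi$. Then

$$\epsilon\,\mathbb E\ln\mathcal N\phi\ \ge\ \mathbb E_2\ln\mathbb E_1e^{\epsilon\ln\chi}\ \ge\ \ln\mathbb E_1e^{\epsilon\,\mathbb E_2\ln\chi}\ \ge\ \ln\mathbb E\phi^\epsilon.$$

The three steps use the one-coordinate case, Jensen's inequality for the convex functional $\ln\mathbb E_1e^{(\cdot)}$, and induction. $\square$
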